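\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}

\begin{document}

\title{\sf A Short Proof of Hidden Convexifiability and Gap-Free Duality for Mixed Integer Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chieu, Jeyakumar and Li proved that a mixed integer quadratic program satisfying Burer's regularity assumption and a recession condition admits hidden convexifiability and has the same optimal value as its semi-Lagrangian dual. We give a short proof of this theorem under the same hypotheses. The multipliers come from two applications of an elementary compactness lemma on a simplex. The proof uses no matrix lifting, no completely positive decomposition, and no separation or conic duality theorem. It also applies to robust objectives with arbitrary compact uncertainty sets, and it yields the exactness of Burer's completely positive relaxation as a corollary.

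\medskip
{\bf AMS Classification:} 90C11, 90C20, 90C26, 90C46
\end{abstract}

\section{Introduction}

This paper concerns mixed integer quadratic programs (QPs) of the form
\[
(P_M)\quad
\begin{array}{rl}
\displaystyle\inf_{x\in\R^n_+} & f(x):=x^TAx+b^Tx+c\\
\mbox{s.t.} & a_j^Tx=r_j,\ j=1,\dots,m,\qquad x_i\in\{0,1\},\ i\in B,
\end{array}
\]
where $A$ is symmetric, $b,a_j\in\R^n$, $c,r_j\in\R$ and $B=\{1,\dots,s\}$ with $s\le n$. The feasible set, denoted by $C$, is assumed to be nonempty. Put $N=4m+2s$, and let $g=(g_1,\dots,g_N)$ list the functions
\begin{equation}\label{eq:g}
\pm(a_j^Tx-r_j),\qquad \pm\big((a_j^Tx)^2-r_j^2\big),\qquad \pm x_i(1-x_i),
\end{equation}
for $j=1,\dots,m$ and $i\in B$. The continuous reformulation of $(P_M)$ and its semi-Lagrangian dual (see Bomze \cite{B15}) are
\[
(P_D)\quad \inf\{f(x):x\in\R^n_+,\ g(x)\le0\},
\qquad\quad
(D_M)\quad \sup_{u\in\R^N_+}\Theta(u),
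\]
where
\begin{equation}\label{eq:theta}
\Theta(u):=\inf_{x\in\R^n_+}\{f(x)+u^Tg(x)\}.
\end{equation}
Weak duality, $\inf(P_M)\ge\sup(D_M)$, is immediate. When equality holds, one speaks of a {\bf zero duality gap}.

The main theorem of Chieu, Jeyakumar and Li \cite[Theorem 3.1]{CJL} gives conditions under which the gap is zero and $(P_D)$ has a geometric property that they call convexifiability. The objective may be nonconvex and the feasible set unbounded. Their proof lifts the problem to the cone of completely positive matrices, shows that an image of the lifted set is closed, analyzes a rank-one decomposition by the method of Burer \cite{Bu09}, and then separates a point from a convex set.

Other routes to zero duality gaps are known. One combines Burer's theorem with conic strong duality; see Bomze, Cheng, Dickinson and Lisser \cite{BCDL} and, for bounded feasible regions, Brown, Bernal Neira, Venturelli and Pavone \cite{BBVP}, who use a duality theorem of Kim and Kojima \cite{KK}. Cifuentes, Dey and Xu \cite{CDX} instead construct nearly optimal multipliers in closed form, by a longer argument based on a perturbation theorem. They assume that the linear constraints define a bounded set or that $f$ is convex. Their work is the closest to ours, since the two penalty terms used below already occur in their construction.

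The ideas behind our argument also have precedents. The compactness lemma is the classical one of Finsler \cite{F} and Debreu \cite{De}. Ordering the constraints so that each is nonnegative where the earlier ones vanish is the hierarchy of copositivity of Arima, Kim and Kojima \cite{AKK13}; see also \cite{KKT}. Pe\~na, Vera and Zuluaga \cite{PVZ} use homogenization to obtain nonnegativity certificates which can be applied one equation at a time and which hold up to a closure. A certificate without closure, for constraints that are all nonnegative on the orthant, appears in \cite[Proposition 2]{KVZ}. Our observation is that the compactness lemma, applied twice in the right order, proves the whole theorem of \cite{CJL}. Specifically, we do the following.
\begin{itemize}
\item[(i)] We prove \cite[Theorem 3.1]{CJL} from first principles. The complete argument consists of Proposition \ref{prop:test}, Lemma \ref{lem:FD} and the proof of Theorem \ref{thm:main}.
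\item[(ii)] We show that the same proof covers worst-case objectives over any compact uncertainty set.
\item[(iii)] We deduce the exactness of Burer's relaxation under his regularity assumption alone. Thus the result on which the conic proofs rest becomes a consequence.
\end{itemize}

Section 2 recalls convexifiability and gives the two elementary facts we need. Section 3 proves the main theorem, and Section 4 treats robust problems. Section 5 relates the argument to the general duality theorem of \cite{CJL} and to completely positive relaxations. Section 6 concludes.

\section{Convexifiability and Duality via Multipliers}

In this section $f:\R^n\to\R$ and $g:\R^n\to\R^N$ are arbitrary. Consider
\[
(P)\quad \inf\{f(x):x\in\R^n_+,\ g(x)\le0\},
\qquad\quad
(D)\quad \sup_{u\in\R^N_+}\Theta(u),
\]
with $\Theta$ as in \eqref{eq:theta}. Assume that $(P)$ is feasible, and set
\[
\mathcal A_P:=\{(g(x),f(x)):x\in\R^n_+\}+\R^{N+1}_+.
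\]

\begin{definition}[{\bf Convexifiability} \cite{CJL}]
We call $(P)$ {\bf convexifiable} if
\[
(\{0\}\times\R)\cap{\rm cl\,conv}\,\mathcal A_P=(\{0\}\times\R)\cap\mathcal A_P,
\]
where $0\in\R^N$. {\bf Hidden convexifiability} of $(P_M)$ means convexifiability of $(P_D)$.
\end{definition}

Call $\mu\in\R$ a \emph{strict lower bound} if $f(x)>\mu$ for every feasible $x$. This is the same as $(0,\mu)\notin\mathcal A_P$.

\begin{proposition}[{\bf A multiplier test}]\label{prop:test}
Suppose that for every strict lower bound $\mu$ there is $u\in\R^N_+$ with $\Theta(u)>\mu$. Then $(P)$ is convexifiable and $\inf(P)=\sup(D)$.
\end{proposition}

\begin{proof}
Let $(0,\mu)\notin\mathcal A_P$, and take $u\ge0$ with $\Theta(u)>\mu$. The closed half-space $\{(y,\eta):u^Ty+\eta\ge\Theta(u)\}$ contains $\mathcal A_P$ but not $(0,\mu)$. Hence $(0,\mu)\notin{\rm cl\,conv}\,\mathcal A_P$, which proves convexifiability. Every real $\mu<\inf(P)$ is a strict lower bound, so $\sup(D)\ge\inf(P)$. Weak duality gives equality.
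\end{proof}

The multipliers will come from the following fact.

\begin{lemma}[{\bf Finsler--Debreu}]\label{lem:FD}
Let $\varphi$ and $\psi$ be continuous real functions on a compact set $K$. Suppose that $\psi\ge0$ on $K$ and that $\varphi>0$ wherever $\psi=0$. Then $\varphi+k\psi>0$ on $K$ for some $k>0$.
\end{lemma}

\begin{proof}
The compact sets $\{z\in K:\varphi(z)+k\psi(z)\le0\}$, $k=1,2,\dots$, decrease and have empty intersection. So one of them is empty.
\end{proof}

\section{Hidden Convexifiability of Mixed Integer QPs}

We return to $(P_M)$. Let
\[
\mathcal R:=\{d\in\R^n_+:\ a_j^Td=0,\ j=1,\dots,m,\ \ d_i=0,\ i\in B\}.
\]
The hypotheses of \cite[Theorem 3.1]{CJL} are Burer's regularity assumption and a recession condition:
\begin{align*}
(RA)\qquad & y\in\R^n_+,\ \ a_j^Ty=r_j,\ j=1,\dots,m\ \ \Longrightarrow\ \ y_i\le1,\ i\in B;\\
(RC)\qquad & \{d\in\mathcal R:d^TAd\le0\}=\{0\}.
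\end{align*}

\begin{theorem}[{\bf Hidden convexifiability and gap-free duality} \cite{CJL}]\label{thm:main}
Suppose that $(RA)$ and $(RC)$ hold. Then
\[
(\{0\}\times\R)\cap{\rm cl\,conv}\,\mathcal A_{P_D}=(\{0\}\times\R)\cap\mathcal A_{P_D},
\]
that is, $(P_M)$ admits hidden convexifiability, and $\inf(P_M)=\sup(D_M)$.
\end{theorem}

\begin{proof}
We verify the test of Proposition \ref{prop:test}. Let $\mu$ be a strict lower bound, and define three quadratic forms in $(t,x)\in\R\times\R^n$:
\begin{gather*}
F(t,x)=x^TAx+t\,b^Tx+(c-\mu)t^2,\\
G(t,x)=\sum_{i\in B}x_i(t-x_i),\qquad
H(t,x)=\sum_{j=1}^m(a_j^Tx-r_jt)^2.
\end{gather*}
Let $\Delta=\{(t,x)\in\R^{n+1}_+:t+\sum_{i=1}^nx_i=1\}$ and $K=\{z\in\Delta:H(z)=0\}$. Both sets are compact.

\smallskip
{\it Step 1: On $K$, every term of $G$ is nonnegative.}
Let $(t,x)\in K$, $\bar x\in C$ and $\epsilon>0$. The point $y=(x+\epsilon\bar x)/(t+\epsilon)$ is nonnegative and satisfies $a_j^Ty=r_j$ for all $j$. By $(RA)$, $x_i+\epsilon\bar x_i\le t+\epsilon$ for $i\in B$. Letting $\epsilon\to0$ gives $0\le x_i\le t$.

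\smallskip
{\it Step 2: $F>0$ at every zero of $G$ in $K$.}
At such a point $(t,x)$, Step 1 gives $x_i\in\{0,t\}$ for $i\in B$. If $t>0$, then $x/t\in C$, so $F(t,x)=t^2(f(x/t)-\mu)>0$. If $t=0$, then $x\in\mathcal R\setminus\{0\}$, so $F(0,x)=x^TAx>0$ by $(RC)$.

\smallskip
{\it Step 3: The multipliers.}
Lemma \ref{lem:FD}, applied to $F$ and $G$ on $K$, gives $\alpha>0$ with $F+\alpha G>0$ on $K$. Applied next to $F+\alpha G$ and $H$ on $\Delta$, it gives $\beta>0$ with
\begin{equation}\label{eq:cert}
F+\alpha G+\beta H>0\quad\mbox{on }\Delta.
\end{equation}
Let $\delta>0$ be the minimum of this form on $\Delta$. For $x\in\R^n_+$ we have $(1,x)=\sigma z$ with $z\in\Delta$ and $\sigma\ge1$, so
\[
f(x)-\mu+\alpha G(1,x)+\beta H(1,x)\ \ge\ \sigma^2\delta\ \ge\ \delta.
\]
Now $G(1,x)=\sum_{i\in B}x_i(1-x_i)$ and
\[
H(1,x)=\sum_{j=1}^m\Big[\big((a_j^Tx)^2-r_j^2\big)-2r_j(a_j^Tx-r_j)\Big].
\]
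Since \eqref{eq:g} contains each function with both signs, there is $u\in\R^N_+$ such that $\alpha G(1,x)+\beta H(1,x)=u^Tg(x)$ for all $x$. Therefore $\Theta(u)\ge\mu+\delta>\mu$.
\end{proof}

\begin{remark}
The face $t=0$ of $\Delta$ accounts for all behavior at infinity, which is why no closedness or boundedness argument is needed. The proof gives no bounds on $\alpha$ and $\beta$. The construction in \cite{CDX} does give explicit weights under its own hypotheses, which neither imply $(RC)$ nor follow from it.
\end{remark}

One application of Lemma \ref{lem:FD} would be natural if some combination of the constraints were nonnegative on $\R^n_+$ and vanished only on $C$. A reduction to a single constraint is carried out in \cite{AKK14} for a different reformulation. For $(D_M)$ no such combination need exist.

\begin{example}[{\bf Absence of a single penalty function}]
Take the constraints $x\in\R^2_+$, $x_1+x_2=1$ and $x_1\in\{0,1\}$. Then $(RA)$ holds, and $(RC)$ holds for every $A$. With $\rho=x_1+x_2-1$, each combination of the functions \eqref{eq:g} has the form
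\[
h(x)=\alpha x_1(1-x_1)+\beta\rho^2+\gamma\rho,\qquad \alpha,\beta,\gamma\in\R.
\]
Suppose that $h\ge0$ on $\R^2_+$. Then $h(0,\cdot)$ and $h(\cdot,0)$ both attain their minimum over $\R_+$ at $1$. Differentiating there gives $\gamma=0$ and $\gamma-\alpha=0$. So $h=\beta\rho^2$, which vanishes at the infeasible point $(1/2,1/2)$.
\end{example}

\section{Application to Robust Objectives}

Let $\mathcal U$ be any nonempty compact set of objective data $(A,b,c)$, for instance a polytope or an ellipsoid. Consider
\[
(RP)\qquad \inf_{x\in C}\ f_{\mathcal U}(x),\qquad
f_{\mathcal U}(x):=\max_{(A,b,c)\in\mathcal U}\{x^TAx+b^Tx+c\}.
\]

\begin{theorem}[{\bf Gap-free duality under compact uncertainty}]
Suppose that $(RA)$ holds and that $\max_{(A,b,c)\in\mathcal U}d^TAd>0$ for all $d\in\mathcal R\setminus\{0\}$. Then $(P_D)$ with objective $f_{\mathcal U}$ is convexifiable, and
\[
\inf(RP)=\sup_{u\in\R^N_+}\ \inf_{x\in\R^n_+}\{f_{\mathcal U}(x)+u^Tg(x)\}.
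\]
\end{theorem}

\begin{proof}
Given a strict lower bound $\mu$, put
\[
F(t,x)=\max_{(A,b,c)\in\mathcal U}\{x^TAx+t\,b^Tx+(c-\mu)t^2\}.
\]
This function is continuous because $\mathcal U$ is compact. It is homogeneous of degree two, $F(1,x)=f_{\mathcal U}(x)-\mu$, and $F(0,d)>0$ for $d\in\mathcal R\setminus\{0\}$. The proof of Theorem \ref{thm:main} uses no other property of $F$, so it applies unchanged.
\end{proof}

This dual keeps the maximum inside the Lagrangian. It differs from the dual in \cite[Section 4]{CJL}, where special uncertainty sets allow the robust problem to be rewritten as a larger instance of $(P_M)$.

\section{Appendix: A Converse and Links to Conic Relaxations}

Nothing in this section is needed for Theorem \ref{thm:main}.

\medskip
\noindent{\large\bf Necessity of the multiplier test.} For the general problem $(P)$, \cite[Theorem 2.1]{CJL} states that convexifiability implies a zero duality gap, and that a finite infimum is attained when $\mathcal A_P$ is closed and convex. Both statements are contained in the next proposition, whose proof is a condensed form of the separation argument in \cite{CJL}.

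\begin{proposition}[{\bf Converse of the test}]
If $(P)$ is convexifiable, then it satisfies the hypothesis of Proposition \ref{prop:test}. Moreover, $\inf(P)=\sup(D)$, and $\inf(P)$ is attained whenever it is finite.
\end{proposition}

\begin{proof}
Let $\mu$ be a strict lower bound. Then $(0,\mu)\notin{\rm cl\,conv}\,\mathcal A_P$, so there are $(u,\lambda)\in\R^N\times\R$ and $\gamma\in\R$ with
\[
u^Ty+\lambda\eta\ge\gamma>\lambda\mu\quad\mbox{for all }(y,\eta)\in\mathcal A_P.
\]
Since $\mathcal A_P+\R^{N+1}_+=\mathcal A_P$, we have $(u,\lambda)\ge0$. Taking $(y,\eta)=(0,f(\bar x))$ with $\bar x$ feasible shows that $\lambda\ne0$. Thus $\Theta(u/\lambda)\ge\gamma/\lambda>\mu$, and Proposition \ref{prop:test} gives $\inf(P)=\sup(D)$. A finite, unattained infimum would itself be a strict lower bound. Some dual value would then exceed it, contrary to weak duality.
\end{proof}

\noindent{\large\bf Exactness of the completely positive relaxation.} Let $\mathcal C$ be the cone of finite sums $\sum_lz_lz_l^T$ with $z_l\in\R^{n+1}_+$. Burer's relaxation of $(P_M)$ is
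\[
(CP)\quad
\begin{array}{rl}
\inf & {\rm Tr}(AW)+b^Tw+c\\[2pt]
\mbox{s.t.} & a_j^Tw=r_j,\ \ a_j^TWa_j=r_j^2,\ \ j=1,\dots,m,\\[2pt]
& W_{ii}=w_i,\ i\in B,\qquad X=\begin{pmatrix}1&w^T\\ w&W\end{pmatrix}\in\mathcal C.
\end{array}
\]
In the bounded and convex cases, its exactness is derived from dual multipliers in \cite[Remark 1]{CDX}. Perturbing the objective lets us do the same in general.

\begin{proposition}[{\bf Burer's exactness theorem} \cite{Bu09}]
If $(RA)$ holds, then $\inf(CP)=\inf(P_M)$.
\end{proposition}

\begin{proof}
Taking $(w,W)=(x,xx^T)$ with $x\in C$ shows that $\inf(CP)\le\inf(P_M)$. We may therefore assume that $\inf(P_M)$ is finite. Fix $\mu<\inf(P_M)$ and $\epsilon>0$. For $\bar x\in C$ and $d\in\mathcal R$, the ray $\bar x+\R_+d$ lies in $C$, so $d^TAd\ge0$. Hence the objective $f(x)+\epsilon\|x\|^2$ satisfies $(RC)$ and has $\mu$ as a strict lower bound. By \eqref{eq:cert} for this objective and homogeneity, there are $\alpha,\beta$ such that
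\[
F(t,x)+\epsilon\|x\|^2+\alpha G(t,x)+\beta H(t,x)\ge0\quad\mbox{on }\R^{n+1}_+.
\]
Let $X=\sum_lz_lz_l^T$ be feasible for $(CP)$, and sum this inequality over the points $z_l$. The constraints of $(CP)$ give $\sum_lG(z_l)=\sum_lH(z_l)=0$, so
\[
{\rm Tr}(AW)+b^Tw+c-\mu+\epsilon\,{\rm Tr}(W)\ge0.
\]
Let $\epsilon\to0$ and then $\mu\to\inf(P_M)$.
\end{proof}

\section{Conclusion and Future Work}

Hidden convexifiability and gap-free duality for $(P_M)$ both follow from inequality \eqref{eq:cert}. It is obtained by choosing first a weight for the binary constraints and then a weight for the linear ones, and each choice needs only compactness. A natural next step is to bound these weights under $(RC)$ in terms of the data and of $\inf(P_M)-\mu$. It would also be of interest to find an equally short argument for the convex objectives treated in \cite{CDX} that violate $(RC)$.

\end{document}
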